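\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage[authoryear,square]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MOV}{\mathsf{MOV}}

\begin{document}

\title{The Sample Complexity of Winner Prediction\\ for Every Scoring Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $(\eps,\delta)$-winner determination problem, an election with $n$ voters and $m$ candidates has margin of victory at least $\eps n$, and its winner must be found with probability $1-\delta$ by reading few votes. Bhattacharyya and Dey proved that $O(\eps^{-2}\ln(m/\delta))$ votes suffice for every positional scoring rule. They asked whether a natural property of the score vector determines the true sample complexity.

We answer this question with an explicit formula. It gives the sample complexity of every scoring rule, positional or not, up to absolute constant factors in the number of samples and in $\eps$. The bound is attained by running the election on a uniform sample. For example, veto needs $\Theta(\ln(m/\delta)/(m\eps^2))$ samples, while Dowdall, cumulative and quadratic voting need $\Theta(\eps^{-2}\ln(1/\delta))$. We characterize the scoring rules whose sample complexity is bounded independently of $m$, and show that every rate $\eps^{-b}$ with $b\ge2$ occurs among them. We also prove that the hardest homogeneous voting rule needs $\Theta((m!+\ln(1/\delta))/\eps^2)$ samples.
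\end{abstract}

\section{Introduction}

Many elections are decided by adding up points. Under plurality a voter gives one point to her favorite. Under veto she gives a point to everyone but her least favorite. Under the Dowdall rule, used in Nauru, her $i$th choice receives $1/i$ points. Cumulative and quadratic voting let her choose the points herself, subject to a budget.

A pollster who wants to call such an election must decide how many voters to ask. \citet{BD15} studied this decision when the outcome is robust, meaning that at least $\eps n$ of the $n$ votes must be altered to change the winner. For a fixed $\eps$ and a fixed confidence, they found that a plurality poll can have constant size, whereas a Borda poll must grow logarithmically with the number $m$ of candidates. So the choice of points matters. Their general bound for scoring rules does not depend on this choice, and they left open the following question.

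\begin{quote}
How does the size of a reliable poll depend on the score vector, and for which score vectors is it independent of the number of candidates?
\end{quote}

\subsection{Our Contributions}

We work in the model of \citet{BD15}.

\begin{definition}[$(\eps,\delta)$-winner determination]
An algorithm may query the votes of an election, adaptively and at random. Whenever the margin of victory is at least $\eps n$, it must output the winner with probability at least $1-\delta$. For a voting rule on $m$ candidates, the \emph{sample complexity} $S(\eps,\delta)$ is the least $q$ such that, for every $n$, some algorithm does this with at most $q$ queries.
\end{definition}

Throughout, $m\ge2$ and $0<\delta\le1/10$. Constants in asymptotic notation are absolute unless indicated by a subscript.

Consider a score vector $1=\alpha_1\ge\dots\ge\alpha_m=0$ with average $\bar\alpha$. Put $\rho=1-\bar\alpha$, and for $0\le\gamma\le\rho$ define
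\begin{equation}\label{eq:positional}
\Phi(\gamma)=\max_{i:\ \alpha_i-\bar\alpha\ge\gamma}\ (\alpha_i-\bar\alpha)\,\bigl(\alpha_i-\alpha_{m+1-\lceil\rho i\rceil}\bigr)\,\ln\frac i\delta .
\end{equation}
Informally, the $i$th term is the cost of a close race among about $i$ candidates. Its first two factors measure how much variance their scores can have while they stay ahead of everyone else. Section~\ref{sec:prelim} extends $\rho$ and $\Phi$ to scoring rules that are not positional.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every scoring rule and every $0<\eps\le\rho/2048$,
\[
c\,\frac{\Phi(2048\eps)}{\eps^2}\ \le\ S(\eps,\delta)\ \le\ C\,\frac{\Phi(\eps/16)}{\eps^2}.
\]
The upper bound is achieved by returning the winner of a uniform sample. If moreover $\eps\le\rho/(2048(2+\ln m))$, then $S(\eps,\delta)=\Theta(\Phi(0)/\eps^2)$.
\end{theorem}

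No election has margin of victory above $2\rho n+1$, so the theorem covers all margins up to a constant fraction of the largest possible one. It has the following consequences, summarized in Table~\ref{tab}.

\begin{itemize}
\item We obtain tight bounds for $k$-approval for all $k$, and for Dowdall, cumulative and quadratic voting (Corollary~\ref{cor:named}). For veto the earlier upper bound improves by a factor of $m$. For Dowdall the dependence on $m$ disappears.

\item A family of scoring rules has sample complexity bounded independently of $m$ if and only if, for each $\gamma>0$, a vote can give only boundedly many candidates at least $\gamma$ more than its average score (Corollary~\ref{cor:indep}). \citet{BD15} suggested sparsity of the score vector as a possible criterion. The right notion is approximate sparsity of the part of the vector above its average.

\item Independence of $m$ does not imply the familiar rate $\eps^{-2}$. For every real $b\ge2$ there is a positional rule whose sample complexity, maximized over $m$, is $\Theta_b(\eps^{-b})$ at constant $\delta$ (Corollary~\ref{cor:rates}).
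\end{itemize}

We also close the gap for general homogeneous rules. The new part is the lower bound; the upper bound is a standard application of distribution learning.

\begin{theorem}\label{thm:hom}
For $0<\eps\le1/4096$, the largest sample complexity of a homogeneous voting rule on rankings of $m$ candidates is $\Theta((m!+\ln(1/\delta))/\eps^2)$. For each $m$ a single rule, neutral apart from tie-breaking, attains this bound for all such $\eps$ and all $\delta$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}\hline
\textbf{Voting rule} & \textbf{Earlier upper bound} & \textbf{This paper}\\\hline\hline
Each positional rule & $O(\frac{1}{\eps^2}\ln\frac m\delta)$ & $\Theta\bigl(\frac{1}{\eps^2}\Phi(\Theta(\eps))\bigr)$\\\hline
$k$-approval & $O(\frac{1}{\eps^2}\ln\frac k\delta)$ & $\Theta(\frac{m-k}{m\eps^2}\ln\frac k\delta)$\\\hline
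Veto & $O(\frac{1}{\eps^2}\ln\frac m\delta)$ & $\Theta(\frac{1}{m\eps^2}\ln\frac m\delta)$\\\hline
Dowdall & $O(\frac{1}{\eps^2}\ln\frac m\delta)$ & $\Theta(\frac{1}{\eps^2}\ln\frac1\delta)$\\\hline
Cumulative, quadratic & not considered & $\Theta(\frac{1}{\eps^2}\ln\frac1\delta)$\\\hline
Hardest homogeneous rule & $O(\frac{m!^2}{\eps^2}\ln\frac{m!}\delta)$ & $\Theta(\frac{1}{\eps^2}(m!+\ln\frac1\delta))$\\\hline
\end{tabular}
\medskip
\caption{Comparison with \citet{BD15}. The first row abbreviates Theorem~\ref{thm:main}. The lower bounds for scoring rules hold for $\eps$ up to a constant multiple of $\rho$.}\label{tab}
\end{table}

\subsection{Related Work}

The closest work is that of \citet{BD15}; see also the journal article \citep{BD21}. Our comparisons refer to the arXiv version. Besides the upper bounds in Table~\ref{tab}, it gives the lower bounds $\Omega(\eps^{-2}\ln(1/\delta))$ for two candidates and $\Omega(\eps^{-2}\ln m)$ for Borda, and it treats several rules that are not scoring rules. It also states a lower bound of $\Omega(\eps^{-2}\ln k)$ for $k$-approval. Corollary~\ref{cor:named} confirms this when $k/m$ is bounded away from $1$ and shows that it fails when $k=m-o(m)$. The discrepancy arises because the winner in the $(k+1)$-candidate construction used there leads by $\eps n/k$ points, rather than $\eps n$.

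Later work has considered other tasks and other kinds of election. \citet{DN15} estimate the margin of victory by sampling. \citet{FT} find approximate winners in a distributed setting; in particular they use $O(\eps^{-2}\ln(m/\delta))$ samples for Copeland. \citet{DKS23} and \citet{DKS26} predict district-based elections. \citet{MS20} study prediction for positional rules from $k$ of the $n$ votes, in a model with no promised margin. \citet{GGSG19} compare the learning rates of positional rules for a given distribution of preferences. We know of no earlier characterization of the worst-case sample complexity in terms of the score vector.

Expressions of the form $\max_i(\text{variance})_i\ln(i+1)$ also govern the local Glivenko--Cantelli bounds of \citet{CK23} and \citet{BV24}, and our weighted union bound is in the same spirit. Those results concern estimating all coordinates of the mean of a given distribution. Here the distribution is adversarial, and only the largest coordinate has to be identified. Our lower bounds follow \citet{BD15} in planting a winner in a symmetric distribution and reducing to statistical classification, an approach that uses \citet{BarYossef03}. The hard rule in Theorem~\ref{thm:hom} combines the paired perturbations of \citet{Paninski08} with the idea of defining a hard property by a random set \citep{GGR98}.

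\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds and derives the corollaries. Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Voting and Voting Rules}

The candidates are $[m]=\{1,\dots,m\}$. The \emph{margin of victory} $\MOV$ of an election is the least number of votes whose replacement can produce a different winner. A rule is \emph{homogeneous} if the winner is a function of the relative frequencies of the votes. It is \emph{neutral} if relabeling the candidates relabels the winner. Ties are broken in an arbitrary fixed way.

We use scoring rules in the general sense considered by \citet{Myerson95}. A \emph{scoring rule} is given by a finite set $B\subset\mathbb R^m$ of \emph{ballots} that is closed under permuting coordinates and contains a nonconstant vector. Each vote determines a ballot $\beta$, which awards $\beta_x$ points to candidate $x$, and the largest total wins. When several votes determine the same ballot, our lower bounds use one fixed vote among them. Some examples follow.

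\begin{itemize}
\item \textbf{Positional rules:} $B$ consists of the permutations of a single score vector. The vector with $k$ ones and $m-k$ zeros, $1\le k<m$, gives $k$-approval; plurality is $k=1$ and veto is $k=m-1$. Borda has $\alpha_i=m-i$ and Dowdall has $\alpha_i=1/i$.
\item \textbf{Approval of at most $k$ candidates:} $B$ consists of the $0/1$ vectors with at most $k$ ones. Ordinary approval is $k=m$.
\item \textbf{Cumulative voting:} $B$ consists of the nonnegative integer vectors with sum $T$, for an integer $T\ge1$.
\item \textbf{Quadratic voting:} $B$ consists of the integer vectors with $\sum_x\beta_x^2\le T$, for an integer $T\ge1$.
\end{itemize}

The winner is unaffected if we subtract from each ballot its own average and scale all ballots by a common positive factor. We therefore assume
\[
\sum_x\beta_x=0\quad\text{for all }\beta\in B,\qquad\qquad \max_{\beta\in B}\,\max_{x,y}\,(\beta_x-\beta_y)=1 .
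\]
In particular all entries lie in $[-1,1]$. Write $\beta_{(1)}\ge\dots\ge\beta_{(m)}$ for the sorted entries of $\beta$, and set
\[
u_i=\max_{\beta\in B}\beta_{(i)},\qquad v_i=\max_{\beta\in B}\bigl(-\beta_{(m+1-i)}\bigr),\qquad \rho=u_1,\qquad d_i=u_i+v_{\lceil\rho i\rceil}.
\]
Then $0<\rho\le1$, $d_1\ge1$, and $d_i\le2$ for all $i$. For $0\le\gamma\le\rho$ define
\[
\Phi(\gamma)=\max_{i:\ u_i\ge\gamma}\ u_i\,d_i\,\ln\frac i\delta .
\]
For a positional rule this is \eqref{eq:positional}. The term $i=1$ and the inequality $\ln(1/\delta)\ge2$ give
\begin{equation}\label{eq:basic}
\Phi(\gamma)\ge\rho\ln\frac1\delta,\qquad\qquad \frac{\ln(i/\delta)}{\ln(1/\delta)}\le1+\frac{\ln i}2\le\sqrt i .
\end{equation}

For a distribution on $B$, the \emph{score} of $x$ is $s(x)=\E\beta_x$. We say that $w$ \emph{leads by} $\Delta$ if $s(w)-s(x)\ge\Delta$ for all $x\ne w$. Since the scores sum to zero, a lead of $\Delta\ge0$ implies
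\begin{equation}\label{eq:lead}
\frac\Delta2\le\frac{m-1}m\Delta\le s(w)\le\rho .
\end{equation}
These terms apply to an election through the distribution of a uniformly random ballot in it. The next lemma is a two-sided version of Lemma~3 of \citet{BD15}.

\begin{lemma}\label{lem:mov}
If $w$ wins an election and $\Delta=\min_{x\ne w}(s(w)-s(x))$, then $\Delta n/2\le\MOV\le\Delta n+1$.
\end{lemma}

\begin{proof}
Replacing a ballot changes the difference of two totals by at most $2$, which gives the first inequality. For the second, let $x$ attain the minimum and put $k=\min\{n,\lfloor\Delta n\rfloor+1\}$. Take the $k$ ballots with the largest values of $\beta_w-\beta_x$; these values have nonnegative sum. Replace each by a ballot with $\beta_w-\beta_x=-1$. If $k=n$, then $x$ now beats $w$. Otherwise the difference of their totals drops by at least $k>\Delta n$, and again $x$ beats $w$.\qed
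\end{proof}

\subsection{Statistical Distance Measures}

For distributions on a finite set we use the total variation distance $\frac12\|\mu-\nu\|_1$ and the divergence $\chi^2(\nu\|\mu)=\sum_y(\nu(y)-\mu(y))^2/\mu(y)$. Let $A$ be an event determined by $q$ independent samples and some independent coins. If $\mu$ and $\nu$ have the same support, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Pr_\nu[A]^2\le\bigl(1+\chi^2(\nu\|\mu)\bigr)^q\,\Pr_\mu[A].
\end{equation}
We also use Pinsker's inequality: the total variation distance is at most $\sqrt{D_{KL}/2}$, where $D_{KL}$ is the Kullback--Leibler divergence.

\subsection{Concentration Bounds}

The following inequalities are standard; see \citet{BLM13}.

\begin{itemize}
\item \textbf{Chernoff.} A binomial variable with mean $a$ differs from $a$ by more than $ta$, for $0<t\le1$, with probability at most $2e^{-t^2a/3}$.
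\item \textbf{Bernstein.} Suppose $\ell$ i.i.d.\ variables have variance at most $V$ and lie within $R$ of their mean. Their average is at least $t$ below the mean with probability at most $\exp(-\ell t^2/(2V+2Rt/3))$.
\item \textbf{McDiarmid.} Suppose a function of $\ell$ independent variables changes by at most $R$ when one variable changes. It exceeds its mean by at least $t$ with probability at most $\exp(-2t^2/(\ell R^2))$.
\end{itemize}

\section{Results on Lower Bounds}\label{sec:lower}

Our hard elections consist of $n$ independent votes from a common distribution. A query to a new voter is then a fresh sample, however that voter is chosen. Suppose we have distributions $\mu_1,\dots,\mu_M$ such that, with probability at least $1-\delta$, an election drawn from $\mu_w$ has winner $w$ and margin at least $\eps n$. Then a winner determination algorithm with $q$ queries identifies $w$ from $q$ samples of $\mu_w$, with error at most $2\delta$. The following standard change of measure bounds $q$.

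\begin{lemma}\label{lem:class}
Let $M\ge2$. Suppose a distribution $\mu$ satisfies $|\mu_w-\mu|\le\mu/2$ pointwise and $\chi^2(\mu_w\|\mu)\le\kappa$ for all $w\in[M]$. If an algorithm identifies each $w$ from $q$ samples of $\mu_w$ with error at most $2\delta$, then $q\ge\ln(M/\delta)/(20\kappa)$.
\end{lemma}

\begin{proof}
On samples from $\mu$, some $w$ is output with probability at most $1/M$. Applying \eqref{eq:cs} to this event gives $(4/5)^2\le e^{q\kappa}/M$. We also have $\chi^2(\mu\|\mu_w)\le2\kappa$. Applying \eqref{eq:cs} to the complementary event, with the distributions exchanged, gives $1/4\le e^{2q\kappa}\cdot2\delta$. Hence $e^{3q\kappa}\ge M/(12.5\,\delta)\ge(M/\delta)^{0.15}$, where the last step uses $M/\delta\ge20$.\qed
\end{proof}

We now build a close race among $M$ contenders by mixing two ballots. One keeps the contenders ahead of the other candidates. The other makes their scores noisy.

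\begin{lemma}\label{lem:race}
Let $h\ge k\ge1$, $M=h+k\le m$, and $u,D>0$. Assume the following.
\begin{enumerate}
\item Either $M=m$, or the $M$ largest entries of some ballot $\beta^\circ$ have average at least $u$.
\item Some ballot $\beta^*$ has disjoint sets of coordinates $H$ and $L$, of sizes $h$ and $k$, on which its averages are $a\ge0$ and $a-D$ respectively.
\item $kD/M\ge u/4$.
\end{enumerate}
Then $S(\eps,\delta)=\Omega(uD\ln(M/\delta)/\eps^2)$ for all $\eps\le u/512$.
\end{lemma}

\begin{proof}
If $M=m$, let $\beta^\circ$ be any ballot. Put
\[
p=\frac kM,\qquad\eta=\frac u{8pD},\qquad\theta=\frac{256\eps}u .
\]
All three are at most $1/2$. Call the candidates in $[M]$ contenders, and define a random assignment $\mu$ of coordinates to candidates as follows. With probability $1-\eta$, use $\beta^\circ$ and give the contenders its $M$ largest coordinates. With probability $\eta$, use $\beta^*$ and give the contenders the coordinates in $H\cup L$. In either case the contenders receive their coordinates in uniformly random order, and the other candidates independently receive the remaining coordinates in uniformly random order. A sample reveals the case and the whole assignment, which can only help the algorithm.

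Under $\mu$ all contenders have the same score. If $M<m$, this score is at least $(1-\eta)u-\eta pD\ge u/2-u/8>0$, so the common score of the other candidates is negative.

For a contender $w$, let $f_w=0$ in the first case. In the second case let $f_w=p$ if $w$ receives a coordinate in $H$, and $f_w=-(1-p)$ otherwise. Then $f_w$ has mean zero in each case, and
\[
\E_\mu f_w^2=\eta p(1-p),\qquad\qquad\E_\mu[f_w\beta_w]=\eta p(1-p)D\ge u/16 .
\]
Set $\mu_w=(1+\theta f_w)\mu$. Passing from $\mu$ to $\mu_w$ raises the score of $w$ by at least $\theta u/16=16\eps$. The total of the contenders is constant in the second case, so by symmetry the score of every other contender falls. The remaining scores do not change, by independence. Thus $w$ leads by $16\eps$ under $\mu_w$.

For large $n$, the law of large numbers shows that $w$ leads by $2\eps$ in an election drawn from $\mu_w$, with probability at least $1-\delta$. The margin is then at least $\eps n$ by Lemma~\ref{lem:mov}. Finally, $|\theta f_w|\le1/2$ and
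\[
\chi^2(\mu_w\|\mu)=\theta^2\eta p(1-p)\le\frac{8192\,\eps^2}{uD}.
\]
Lemma~\ref{lem:class} completes the proof.\qed
\end{proof}

The next theorem finds such a race for every term of $\Phi$. Since $d_i\le2\max\{u_i,v_{\lceil\rho i\rceil}\}$, it implies the lower bound in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For every scoring rule and every $i$ with $u_i\ge2048\eps$,
\[
S(\eps,\delta)=\Omega\Bigl(\frac{u_i\max\{u_i,v_{\lceil\rho i\rceil}\}}{\eps^2}\,\ln\frac i\delta\Bigr).
\]
\end{theorem}

\begin{proof}
\textbf{Two contenders.} Apply Lemma~\ref{lem:race} with $h=k=1$, $D=1$ and $u=\rho/4\ge512\eps$. For $\beta^*$ take a ballot whose extreme entries differ by $1$, and let $H$ and $L$ be a largest and a smallest coordinate. For $\beta^\circ$ take a ballot with largest entry $\rho$. If $m\ge3$, its second largest entry is at least $-\rho/(m-1)\ge-\rho/2$, so the first condition holds. The other two conditions are immediate. We get
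\begin{equation}\label{eq:two}
S(\eps,\delta)=\Omega\bigl(\rho\ln(1/\delta)/\eps^2\bigr),
\end{equation}
which proves the theorem for $i=1$.

\textbf{Many contenders.} Let $i\ge2$, and write $u=u_i$, $v=v_{\lceil\rho i\rceil}$ and $D_0=\max\{u,v\}\le1$. We claim that some ballot has at least $iD_0$ nonnegative \emph{high} entries and at least $iu$ \emph{low} entries, with every high entry exceeding every low entry by at least $D_0$.

If $u\ge v$, take a ballot with $i$ entries that are at least $u$, and call these high. The entries sum to zero and are at least $-1$, so at least $iu$ of them are negative. Call those low.

If $v>u$, take a ballot with $\lceil\rho i\rceil\ge iu$ entries that are at most $-v$, and call these low. The entries sum to zero and are at most $\rho$, so at least $iv$ of them are positive. Call those high. This proves the claim.

Let $H$ consist of $h=\lceil iD_0/4\rceil$ high coordinates and $L$ of $k=\lceil iu/4\rceil$ low coordinates. Their averages differ by some $D\ge D_0$. We have $1\le k\le h$ and $M=h+k\le2\lceil i/4\rceil\le i$. So a ballot attaining $u_i$ satisfies the first condition of Lemma~\ref{lem:race}. Also $h\le\lceil kD_0/u\rceil\le2kD_0/u$. Hence $M\le2h\le4kD/u$, which is the third condition. The lemma gives
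\begin{equation}\label{eq:many}
S(\eps,\delta)=\Omega\bigl(uD_0\ln(M/\delta)/\eps^2\bigr).
\end{equation}
Since $M\ge iD_0/4$ and $t\ln(4/t)\le\ln4$ for $0<t\le1$,
\[
uD_0\ln\frac i\delta\le uD_0\ln\frac M\delta+uD_0\ln\frac4{D_0}\le uD_0\ln\frac M\delta+\rho\ln\frac1\delta .
\]
The theorem follows from \eqref{eq:two} and \eqref{eq:many}.\qed
\end{proof}

We turn to the lower bound in Theorem~\ref{thm:hom}. The hard rule decodes the election to a codeword of a random code and reads the winner from that codeword's label.

\begin{theorem}\label{thm:homlower}
For every $m$ there is a homogeneous rule on rankings, neutral apart from tie-breaking, with $S(\eps,\delta)=\Omega((m!+\ln(1/\delta))/\eps^2)$ for all $\eps\le1/4096$ and all $\delta$.
\end{theorem}

\begin{proof}
For $m<8$ use plurality and \eqref{eq:two}. So let $m\ge8$ and $N=m!\ge40320$.

\textbf{The code.} Pair each ranking with its reverse. Let $Z$ be the set of functions from rankings to $\{-1,1\}$ that take opposite values within each pair. After fixing a representative of each pair, an element $z\in Z$ is a string of $N/2$ signs $z_P$, one for each pair $P$. A permutation $\pi$ of the candidates acts on $Z$ by $(\pi z)(y)=z(\pi^{-1}y)$. Write $\langle z,z'\rangle=\frac1N\sum_yz(y)z'(y)$ and $J=\lceil e^{N/200}\rceil$. We claim that there are $z^1,\dots,z^J\in Z$ with two properties.
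\begin{enumerate}
\item[(a)] $\langle\pi z^j,\pi'z^k\rangle\le1/2$ whenever $(\pi,j)\ne(\pi',k)$.
\item[(b)] For every set $T$ of at most $N/400$ pairs, the restriction of $z^j$ to $T$, for uniform $j$, is within total variation distance $1/20$ of uniform.
\end{enumerate}

Choose the $z^j$ independently and uniformly. For (a) it suffices to consider $\langle z^j,\pi z^k\rangle$. If $j\ne k$, this is an average of $N/2$ independent uniform signs, and it exceeds $1/2$ with probability at most $e^{-N/16}$. If $j=k$ and $\pi$ is not the identity, then $\pi$ fixes no ranking, so each summand has mean $0$ or $-1$. Flipping one sign $z^j_P$ affects at most four summands and changes the inner product by at most $8/N$. McDiarmid's inequality bounds the probability of exceeding $1/2$ by $e^{-N/64}$. Thus (a) fails with probability at most $J^2Ne^{-N/64}<1/4$.

For (b), fix $T$ and a sign pattern on $T$. The number of $z^j$ showing this pattern is binomial with mean $J2^{-|T|}\ge e^{N/400}$. By the Chernoff bound, all these numbers are within a tenth of their means, except with probability at most $3^{N/2}\cdot2\exp(-e^{N/400}/300)<1/4$. This proves the claim. Relabeling only permutes the pairs and possibly exchanges their representatives, so (b) also holds for $\pi z^1,\dots,\pi z^J$, for every $\pi$.

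\textbf{The rule.} Find the $(\pi,j)$ that maximizes the average of $\pi z^j$ over the votes, and elect $\pi(1)$. This rule is homogeneous, and it is neutral whenever the maximizer is unique.

Let $\theta=16\eps$ and $\mu_z(y)=(1+\theta z(y))/N$. The mean of $z'\in Z$ under $\mu_z$ is $\theta\langle z,z'\rangle$. So by (a), if $z=\pi z^j$, the mean of $z$ exceeds that of every other codeword by at least $\theta/2$. In a large election drawn from $\mu_z$, all these differences are at least $\theta/4$ with probability at least $1-\delta$. Replacing one vote changes a difference by at most $4/n$. The winner is then $\pi(1)$, with margin at least $\theta n/16=\eps n$.

\textbf{The bound.} Fix $\pi$ with $\pi(1)=2$. Lemma~\ref{lem:class}, applied to $\mu_{z^1}$ and $\mu_{\pi z^1}$ with $\mu$ uniform and $\kappa=\theta^2$, gives $S(\eps,\delta)=\Omega(\ln(1/\delta)/\eps^2)$.

It remains to rule out algorithms with $q\le N/(4000\theta)^2$ queries. Consider $q$ samples from $\mu_z$ in two scenarios: $z=z^j$ and $z=\pi z^j$, with $j$ uniform in each. A correct algorithm distinguishes the scenarios with error at most $1/5$. The two laws of the samples must therefore be at total variation distance at least $3/5$.

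A sample from $\mu_z$ consists of a uniform pair $P$ and a sign with mean $\theta z_P$. Condition on the sequence of pairs, and let $P$ occur $q_P$ times. The signs seen at $P$ have one of two laws, according to the value of $z_P$. Their KL divergence is $q_P\theta\ln\frac{1+\theta}{1-\theta}\le4q_P\theta^2$, so their total variation distance $a_P$ is at most $\theta\sqrt{2q_P}$. The two laws can be written as $(1-a_P)R+a_PR_+$ and $(1-a_P)R+a_PR_-$ with a common distribution $R$.

The samples can therefore be generated by first choosing a set $T$, which contains each $P$ independently with probability $a_P$, and then reading $z$ only on $T$. The set $T$ is independent of $z$, and by Cauchy--Schwarz
\[
\E|T|\le\theta\sum_P\sqrt{2q_P}\le\theta\sqrt{Nq}\le N/4000 .
\]
So $|T|>N/400$ with probability at most $1/10$. Otherwise (b) shows that the restrictions of $z$ to $T$ in the two scenarios are within distance $1/10$. The laws of the samples are thus within distance $1/5$, a contradiction.\qed
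\end{proof}

\section{Results on Upper Bounds}\label{sec:upper}

All algorithms in this section draw $\ell$ votes uniformly with replacement. We begin with the short argument that completes Theorem~\ref{thm:hom}.

\begin{theorem}\label{thm:homupper}
Every homogeneous rule on rankings of $m$ candidates has sample complexity $O((m!+\ln(1/\delta))/\eps^2)$.
\end{theorem}

\begin{proof}
Let $\mu$ and $\hat\mu$ be the vote frequencies in the election and in the sample. Then $\E\|\hat\mu-\mu\|_1\le\sum_y\sqrt{\mu(y)/\ell}\le\sqrt{m!/\ell}$, and one sample changes this norm by at most $2/\ell$. By McDiarmid's inequality, the stated number of samples gives $\|\hat\mu-\mu\|_1<\eps$ with probability at least $1-\delta$. Output the winner of an $n$-vote election whose frequencies $\mu'$ are closest to $\hat\mu$. Then $\|\mu'-\mu\|_1<2\eps$. After reordering the voters, the two elections differ in fewer than $\eps n$ votes, so they have the same winner.\qed
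\end{proof}

\subsection{Scoring Rules}

A union bound that treats all candidates alike costs a factor of $\ln m$. To avoid it, we use the fact that a ballot has few extreme entries, so few candidates can receive extreme entries often.

\begin{lemma}\label{lem:index}
For every distribution on $B$, one can assign to each candidate $x$ an index $i\in[m]$ such that
\begin{equation}\label{eq:typical}
\Pr[\beta_x>u_i]\le\frac1i\qquad\text{and}\qquad\Pr[\beta_x<-v_{\lceil\rho i\rceil}]\le\frac\rho i,
\end{equation}
and each index $i$ is assigned to at most $8i^2$ candidates.
\end{lemma}

\begin{proof}
A ballot has at most $i-1$ entries above $u_i$, and at most $\lceil\rho i\rceil-1<\rho i$ entries below $-v_{\lceil\rho i\rceil}$. Summing the probabilities over $x$ shows that at most $2i^2$ candidates violate \eqref{eq:typical} at $i$, and that none does at $i=1$. Give each candidate the largest $i$ at which it satisfies \eqref{eq:typical}. A candidate with index $i<m$ violates \eqref{eq:typical} at $i+1$, so there are at most $2(i+1)^2\le8i^2$ such candidates. For $i=m$ the bound is trivial.\qed
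\end{proof}

The main step shows that a loser with index $i$ comes close to the winner's score with probability at most $(\delta/i)^4$.

\begin{lemma}\label{lem:conc}
Suppose $w$ leads by $\Delta>0$ under a distribution on $B$, and let $\ell\ge5120\,\Phi(\Delta/8)/\Delta^2$. With probability at least $1-\delta$, candidate $w$ leads by $\Delta/8$ in an election of $\ell$ independent samples.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi(\Delta/8)$, let $\hat s$ denote the scores in the sample, and put $\tau=s(w)-\Delta/4$. We have $\Delta\le1$, and \eqref{eq:lead} gives $\Delta\le2\rho$ and $\tau\ge\Delta/4$. It suffices to show that, with probability at least $1-\delta$, we have $\hat s(w)>s(w)-\Delta/8$ and $\hat s(x)<\tau$ for all $x\ne w$.

\textbf{The winner.} The variable $\rho-\beta_w$ lies in $[0,2]$ and has mean at most $\rho$. So $\beta_w$ has variance at most $2\rho$. By Bernstein's inequality and \eqref{eq:basic},
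\[
\Pr\Bigl[\hat s(w)\le s(w)-\frac\Delta8\Bigr]\le\exp\Bigl(-\frac{\ell\Delta^2}{64(4\rho+\Delta/6)}\Bigr)\le\exp\Bigl(-\frac{\ell\Delta^2}{300\rho}\Bigr)\le\frac\delta2 .
\]

\textbf{One loser.} Fix $x\ne w$, and let $i$ be its index from Lemma~\ref{lem:index}. Write $X=\beta_x$ and
\[
g=s(w)-s(x)\ge\Delta,\qquad\sigma=\frac{\Phi}{\ln(i/\delta)},\qquad\lambda=\frac\Delta{80\sigma}.
\]
We will prove that
\begin{equation}\label{eq:mgf}
\E e^{\lambda(X-\tau)}\le e^{-\lambda\Delta/16}.
\end{equation}

Let $a=\max\{u_i,\Delta/8\}$ and $p=\Pr[X>a]\le1/i$. By \eqref{eq:basic} we have $\rho/\sigma\le1+\frac12\ln i\le\sqrt i$. Hence $\lambda\rho\le\frac1{80}(1+\frac12\ln i)$, and so $e^{\lambda\rho}\le2\sqrt i$. It follows that
\begin{equation}\label{eq:small}
\rho p\le\frac\rho i\le\sigma\qquad\text{and}\qquad\rho p\,e^{\lambda\rho}\le2\sigma .
\end{equation}
Write $t_+=\max\{t,0\}$. Since $X-a\le\rho$ and $s(x)\ge-g$,
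\begin{equation}\label{eq:short}
\E(a-X)_+=a-s(x)+\E(X-a)_+\le a+g+\sigma .
\end{equation}
Let $W=\E[(a-X)_+^2]$. Apply $e^t\le1+t+\frac{t^2}2e^{t_+}$ with $t=\lambda(X-a)$, and take expectations and logarithms. This gives
\[
\ln\E e^{\lambda(X-a)}\le\lambda(s(x)-a)+\frac{\lambda^2}2\bigl(W+\rho^2p\,e^{\lambda\rho}\bigr).
\]
Using \eqref{eq:small} and $s(x)-\tau=\Delta/4-g\le-3g/4$, we obtain
\begin{equation}\label{eq:taylor}
\ln\E e^{\lambda(X-\tau)}\le-\frac{3\lambda g}4+\frac{\lambda^2}2(W+2\sigma).
\end{equation}
If $W\le74\sigma g/\Delta$, then the last term is at most $38\lambda^2\sigma g/\Delta\le\lambda g/2$, and \eqref{eq:mgf} follows. We verify this bound on $W$ in two cases and treat a third case directly.

\emph{Case 1: $u_i\ge\Delta/8$.} Here $a=u_i$. Put $d=(d_i)_+\le2$. The definition of $\Phi$ gives $ad\le\sigma$, and hence $d\le8\sigma/\Delta$. We always have $(a-X)_+\le2$. Moreover $(a-X)_+\le d$ unless $X<-v_{\lceil\rho i\rceil}$, which has probability at most $\rho/i\le\sigma$. By \eqref{eq:short},
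\[
W\le d(a+g+\sigma)+4\sigma\le7\sigma+dg\le15\sigma g/\Delta .
\]

\emph{Case 2: $u_i<\Delta/8$ and $\Delta\le32\sigma$.} Here $a=\Delta/8$, and \eqref{eq:short} gives
\[
W\le2(a+g+\sigma)\le\tfrac94g+2\sigma\le74\sigma g/\Delta .
\]

\emph{Case 3: $u_i<\Delta/8$ and $\Delta>32\sigma$.} By \eqref{eq:small},
\[
\E e^{\lambda(X-a)}\le1+p(e^{\lambda\rho}-1)\le1+\lambda\rho p\,e^{\lambda\rho}\le1+2\lambda\sigma\le e^{\lambda\Delta/16}.
\]
Since $a=\Delta/8\le\tau-\Delta/8$, this gives \eqref{eq:mgf} as well.

\textbf{All losers.} By \eqref{eq:mgf} and Markov's inequality, a loser $x$ with index $i$ satisfies
\[
\Pr[\hat s(x)\ge\tau]\le e^{-\ell\lambda\Delta/16}=\exp\Bigl(-\frac{\ell\Delta^2\ln(i/\delta)}{1280\,\Phi}\Bigr)\le\Bigl(\frac\delta i\Bigr)^4 .
\]
By Lemma~\ref{lem:index}, these probabilities sum to at most $\sum_{i\ge1}8i^2(\delta/i)^4\le14\delta^4\le\delta/2$.\qed
\end{proof}

\begin{theorem}\label{thm:upper}
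For every scoring rule, $S(\eps,\delta)=O(\Phi(\eps/16)/\eps^2)$ if $\eps\le4\rho$, and $S(\eps,\delta)\le2/\eps$ otherwise.
\end{theorem}

\begin{proof}
If $\eps n<2$, read all the votes. This takes fewer than $2/\eps$ queries, which is at most $8\rho/\eps^2$ when $\eps\le4\rho$. If $\eps n\ge2$, Lemma~\ref{lem:mov} shows that the winner leads by $\eps/2$. By \eqref{eq:lead} this forces $\eps\le4\rho$. Apply Lemma~\ref{lem:conc} with $\Delta=\eps/2$ and return the winner of the sample.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The two bounds are Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the last statement, let $\gamma\le\rho/(2+\ln m)$. By \eqref{eq:basic}, an index with $0\le u_i<\gamma$ contributes at most $2\gamma\ln(m/\delta)\le\rho\ln(1/\delta)$ to $\Phi(0)$. This is no more than the term $i=1$, so $\Phi(\gamma)=\Phi(0)$.\qed
\end{proof}

\begin{remark}
The lower bound in Theorem~\ref{thm:main} does not need a huge electorate. In the proof of Lemma~\ref{lem:race}, we may replace the law of large numbers by Lemma~\ref{lem:conc} with $\Delta=16\eps$. The bound then holds for every $n\ge20\,\Phi(2\eps)/\eps^2$.
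\end{remark}

\subsection{Common Scoring Rules}

For the rules listed in Section~\ref{sec:prelim}, the two sides of Theorem~\ref{thm:main} agree up to a constant factor.

\begin{corollary}\label{cor:named}
For $\eps\le\rho/4096$, the sample complexity is
\begin{enumerate}
\item $\Theta\bigl((1-\frac km)\ln(k/\delta)/\eps^2\bigr)$ for $k$-approval, where $\rho=1-\frac km$;
\item $\Theta(\ln(1/\delta)/\eps^2)$ for Dowdall, cumulative and quadratic voting;
\item $\Theta(\ln(k/\delta)/\eps^2)$ for approval of at most $k\le m$ candidates, and $\Theta(\ln(m/\delta)/\eps^2)$ for Borda.
\end{enumerate}
In the last two items $\rho\ge1/2$.
\end{corollary}

\begin{proof}
For $k$-approval, $u_i=\rho$ when $i\le k$, and $u_i<0$ otherwise. Since $\lceil\rho i\rceil\le m-k$, we have $v_{\lceil\rho i\rceil}=k/m$. So $d_i=1$ for $i\le k$, and $\Phi(\gamma)=\rho\ln(k/\delta)$ for all $0\le\gamma\le\rho$.

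The rules in the second item satisfy $\rho\ge1/2$ and $u_i\le2/\sqrt i$. For Dowdall, the score vector is convex, which gives $\rho\ge1/2$. Its range is at least $1/2$, which gives $u_i\le2/i$. For cumulative voting, $\rho=1-1/m$ and $u_i\le1/i$. For quadratic voting, $B=-B$ gives $\rho=d_1/2\ge1/2$. Centering does not increase the Euclidean norm, and the largest range before scaling is at least $\lfloor\sqrt T\rfloor\ge\sqrt T/2$. So normalized ballots have norm at most $2$, and $u_i\le2/\sqrt i$. In all three cases \eqref{eq:basic} gives $\frac12\ln(1/\delta)\le\Phi(\gamma)\le4\ln(1/\delta)$.

With at most $k$ approvals, $u_i=1-i/m$ for $i\le k$, and $u_i\le0$ otherwise. So $\Phi(0)\le2\ln(k/\delta)$. For the lower bound use Theorem~\ref{thm:lower} at $i=\max\{1,\lfloor k/2\rfloor\}$, where $u_i\ge1/2$. For Borda, $\rho=1/2$ and $\Phi(0)\le2\ln(m/\delta)$. Use Theorem~\ref{thm:lower} at $i=\lceil m/4\rceil$, where $u_i\ge1/4$.\qed
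\end{proof}

For plurality, Borda and ordinary approval this recovers the bounds of \citet{BD15}.

\subsection{Independence of the Number of Candidates}

\begin{corollary}\label{cor:indep}
Fix $\delta$. For a family of scoring rules, on any numbers of candidates, the following are equivalent.
\begin{enumerate}
\item For every $\eps>0$, the sample complexity $S(\eps,\delta)$ is bounded over the family.
\item For every $\gamma>0$, the number of indices $i$ with $u_i\ge\gamma$ is bounded over the family.
\end{enumerate}
\end{corollary}

\begin{proof}
The sequence $u_i$ is nonincreasing. If at most $K\ge1$ indices have $u_i\ge\eps/16$, then Theorem~\ref{thm:upper} gives $S(\eps,\delta)\le2/\eps+O(\ln(K/\delta)/\eps^2)$. Conversely, if $u_K\ge\gamma$, then Theorem~\ref{thm:lower} gives $S(\gamma/2048,\delta)=\Omega(\ln K)$.\qed
\end{proof}

\begin{corollary}\label{cor:rates}
Fix a real $b\ge2$. Consider the positional rule with $\alpha_i=(1+\ln i)^{-1/b}$ for $i\le\sqrt m$ and $\alpha_i=0$ otherwise. For all sufficiently small $\eps$,
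\[
\sup_mS(\eps,\delta)=\Theta_b\Bigl(\frac1{\eps^b}+\frac1{\eps^2}\ln\frac1\delta\Bigr).
\]
\end{corollary}

\begin{proof}
We have $\bar\alpha\le\lfloor\sqrt m\rfloor/m$, so $\rho\ge1/2$ and $\bar\alpha\to0$ as $m\to\infty$. Both $u_i$ and $d_i$ are at most $\alpha_i$. If $u_i\ge\gamma>0$, then $1+\ln i\le\gamma^{-b}$, and so
\[
u_id_i\ln(i/\delta)\le\ln(1/\delta)+(1+\ln i)^{1-2/b}\le\ln(1/\delta)+\gamma^{2-b}.
\]
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound let $i=\lfloor\exp((4096\eps)^{-b}-1)\rfloor$. For large $m$ we have $\alpha_i\ge4096\eps$ and $u_i\ge2048\eps$. Theorem~\ref{thm:lower} then gives $S(\eps,\delta)=\Omega(\ln i)=\Omega_b(\eps^{-b})$. The other term comes from \eqref{eq:two}.\qed
\end{proof}

\begin{remark}\label{rem:jump}
For some score vectors the two sides of Theorem~\ref{thm:main} are far apart at particular values of $\eps$. This reflects real jumps in the sample complexity. Fix a small $t>0$, and let $\alpha_1=1$, $\alpha_i=t$ for $2\le i\le\sqrt m$, and $\alpha_i=0$ otherwise. By Theorem~\ref{thm:upper}, $S(17t,\delta)$ is bounded as $m\to\infty$. By Theorem~\ref{thm:lower}, $S(t/4096,\delta)=\Omega(\ln m)$ for large $m$. Our results locate such a jump only to within a constant factor in $\eps$.
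\end{remark}

\section{Conclusion}\label{sec:conc}

The cost of predicting the winner under a scoring rule can be read from the sorted entries of its ballots, and a simple uniform poll achieves this cost up to constant factors in the sample size and the margin. For arbitrary homogeneous rules, prediction can be as costly as learning the whole distribution of votes. Some questions remain.

\begin{itemize}
\item Where exactly do the jumps of Remark~\ref{rem:jump} occur, and how does the sample complexity behave as the margin approaches its largest possible value?
\item Does Corollary~\ref{cor:indep} have an analogue for a wider class of voting rules, such as rules that combine a bounded number of scoring rounds?
\item What replaces $\Phi$ when a query reveals only one entry of a ballot, or one pairwise comparison?
\end{itemize}

\begin{thebibliography}{}

\bibitem[Bar-Yossef(2003)]{BarYossef03}
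Bar-Yossef, Z. (2003). Sampling lower bounds via information theory. In \emph{STOC}, pages 335--344.

\bibitem[Bhattacharyya and Dey(2015)]{BD15}
Bhattacharyya, A. and Dey, P. (2015). Sample complexity for winner prediction in elections. arXiv:1502.04354. Conference version in \emph{AAMAS} 2015.

\bibitem[Bhattacharyya and Dey(2021)]{BD21}
Bhattacharyya, A. and Dey, P. (2021). Predicting winner and estimating margin of victory in elections using sampling. \emph{Artificial Intelligence}, 296.

\bibitem[Blanchard and Vor\'a\v{c}ek(2024)]{BV24}
Blanchard, M. and Vor\'a\v{c}ek, V. (2024). Tight bounds for local Glivenko--Cantelli. In \emph{ALT}. arXiv:2308.01896.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Cohen and Kontorovich(2023)]{CK23}
Cohen, D. and Kontorovich, A. (2023). Local Glivenko--Cantelli. In \emph{COLT}. arXiv:2209.04054.

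\bibitem[De et~al.(2026)]{DKS26}
De, K., Kar, D., and Sanyal, S. (2026). Query-efficient winner prediction in district-based elections. arXiv:2610.00577.

\bibitem[Dey et~al.(2023)]{DKS23}
Dey, P., Kar, D., and Sanyal, S. (2023). Sampling-based winner prediction in district-based elections. In \emph{AAMAS}. arXiv:2203.00083.

\bibitem[Dey and Narahari(2015)]{DN15}
Dey, P. and Narahari, Y. (2015). Estimating the margin of victory of an election using sampling. In \emph{IJCAI}. arXiv:1505.00566.

\bibitem[Filtser and Talmon(2017)]{FT}
Filtser, A. and Talmon, N. (2017). Distributed monitoring of election winners. In \emph{AAMAS}. We refer to the full version, arXiv:1805.02206.

\bibitem[Garg et~al.(2019)]{GGSG19}
Garg, N., Gelauff, L., Sakshuwong, S., and Goel, A. (2019). Who is in your top three? Optimizing learning in elections with many candidates. arXiv:1906.08160.

\bibitem[Goldreich et~al.(1998)]{GGR98}
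Goldreich, O., Goldwasser, S., and Ron, D. (1998). Property testing and its connection to learning and approximation. \emph{Journal of the ACM}, 45(4):653--750.

\bibitem[Micha and Shah(2020)]{MS20}
Micha, E. and Shah, N. (2020). Can we predict the election outcome from sampled votes? In \emph{AAAI}.

\bibitem[Myerson(1995)]{Myerson95}
Myerson, R.~B. (1995). Axiomatic derivation of scoring rules without the ordering assumption. \emph{Social Choice and Welfare}, 12(1):59--74.

\bibitem[Paninski(2008)]{Paninski08}
Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54(10):4750--4755.

\end{thebibliography}

\end{document}
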